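# On the Bias of the Log-Concave Maximum Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood estimator of a univariate log-concave density has pointwise error of order $n^{-2/5}$ where the log-density is smooth and curved. We show that its bias is far smaller. If the log-density has a negative second derivative and a Hölder continuous fourth derivative near $x$, the bias is $B(x)n^{-4/5}+o(n^{-4/5})$, and we find $B$ explicitly. At such points, an average of the estimator over subsamples behaves like a fourth-order kernel estimator and attains mean squared error of order $n^{-8/9}$. This average is always a probability density.

## 1. Introduction

The log-concave maximum likelihood estimator is a widely used alternative to kernel smoothing; see Walther (2002), Dümbgen and Rufibach (2009) and the survey of Samworth (2018). Balabdaoui, Rufibach and Wellner (2009) found its pointwise limit law, which has rate $n^{-2/5}$ where the log-density is curved. That law gives no information on the bias below this order.

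In kernel smoothing, bias can be reduced by skewing, that is, by averaging linear fits centred away from the point of interest. Choi and Hall (1998) did this in regression, and Cheng, Choi, Fan and Hall (2000) for locally parametric density estimators. Kim, Park and Kim used tangent lines of a kernel estimator. They also tried tangent lines of its logarithm, which give a nonnegative estimator, but found that the required offset depends on the unknown density. Other corrections give nonnegative estimators of higher order; see Hall and Minnotte (2002).

For shape-constrained estimators, the closest results concern monotonicity. Banerjee, Durot and Sen (2019) bounded the bias of monotone estimators in order to study their averages. Dai, Song, Barber and Raskutti (2020) showed that isotonic regression has worst-case bias $n^{-2/3}$, up to logarithms, at smooth and strictly increasing means. Their proof uses a reflection that reverses the sign of the error. Under concavity, reflection preserves this sign. We know of no earlier bias expansion for the log-concave estimator.

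In this paper we show that the log-concave estimator achieves the effect of skewing with no correction at all, and we obtain its leading bias term with the exact constant. The results hold for a fixed log-concave density, at a point near which the log-density is curved and has a Hölder continuous fourth derivative. They are stated in Section 2 and illustrated in Section 3. The proofs are in the Appendix.

## 2. The Estimator and Its Bias

### 2.1 The Estimator

Let $X_1,\dots,X_n$ be independent with log-concave density $f=e^\varphi$ and distribution function $F$. Let $\hat f=e^{\hat\varphi}$ maximize the likelihood over all log-concave densities. Write $\hat F$ for its distribution function and $F_n$ for the empirical one. The function $\hat\varphi$ is piecewise linear on the range of the data, with knots at observations. By Theorem 2.4 of Dümbgen and Rufibach (2009),

$$D_n(x)=\int_{-\infty}^x(F_n-\hat F)\ \ge 0,\quad\text{with equality at the knots of }\hat\varphi. \tag{1}$$

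The following calculation motivates our result. Fit a line to $\varphi$ by least squares on an interval with half-length $l$ and centre $x+sl$. Its error at $x$ is about $\varphi''(x)l^2(1-3s^2)/6$, which averages to zero over $-1\le s\le1$. The linear piece of $\hat\varphi$ containing $x$ has a random centre. We may therefore hope that $E\hat f(x)$ acts as a convex combination of skewed fits, with suitable offsets supplied by the data.

Let $W$ be a two-sided standard Brownian motion and $Y(t)=\int_0^tW+t^4$. Groeneboom, Jongbloed and Wellner (2001a, Theorem 2.1) showed that there is an almost surely unique function $H\ge Y$ with $H''$ convex and $\int(H-Y)\,dH'''=0$. Put

$$\nu=24^{-2/5}E[H''(0)^2].$$

We shall see that $0<\nu<\infty$.

**Theorem 2.1 (Bias of $\hat f$).** *Assume that $f$ is log-concave; and that, in a neighborhood of $x$, $f>0$, $\varphi''<0$ and $\varphi^{(4)}$ exists and is Hölder continuous. Then*

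$$E[\hat f(x)]-f(x)=B(x)\,n^{-4/5}+o(n^{-4/5}),$$

*where*

$$B(x)=-\frac{\nu}{3}\,\frac{d^2}{dx^2}\Big\{f(x)^{1/5}\,|\varphi''(x)|^{-3/5}\Big\}.$$

The next theorem adds convergence of moments to the limit law of Balabdaoui, Rufibach and Wellner (2009).

**Theorem 2.2 (Variance of $\hat f$).** *Under the conditions of Theorem 2.1, every moment of $n^{2/5}\{\hat f(x)-f(x)\}$ has a finite limit, and*

$$\operatorname{Var}[\hat f(x)]=V(x)\,n^{-4/5}+o(n^{-4/5}),\qquad V(x)=\nu f(x)^{6/5}|\varphi''(x)|^{2/5}.$$

**Remark 2.1: The order of the bias.** The variance is that of a smoother with bandwidth $h=n^{-1/5}$. The bias has no term in $h^2$ or $h^3$, and one universal constant determines both leading terms.

**Remark 2.2: The form of $B$.** By (1), the bias equals $-(ED_n)''$. We first show that $ED_n$ is close to $(\nu/3)h^4f^{1/5}|\varphi''|^{-3/5}$. The main difficulty is to justify differentiating this approximation twice.

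### 2.2 Convex Combinations over Subsamples

Let $n=Mm$ and divide the sample into $M$ blocks of size $m$. Let $\tilde f$ be the mean of the $M$ log-concave estimators computed from the blocks, and let $s^2$ be the sample variance of their values at $x$. The estimator $\tilde f$ is a probability density and is affine equivariant.

**Theorem 2.3 (Properties of $\tilde f$).** *Assume the conditions of Theorem 2.1. Let $m,M\to\infty$ and put $h=m^{-1/5}$. Then*

$$E[\tilde f(x)]-f(x)=B(x)h^4+o(h^4),\qquad \operatorname{Var}[\tilde f(x)]=\frac{V(x)+o(1)}{nh}.$$

*If $M/n^{4/9}\to\lambda\in[0,\infty)$, then*

$$(nh)^{1/2}\{\tilde f(x)-f(x)\}\to N\big(\lambda^{9/10}B(x),\,V(x)\big)$$

*in distribution. For $\lambda>0$, the mean squared error is of order $n^{-8/9}$.*

*The interval $\tilde f(x)\pm z\,s/\sqrt M$, with $z>0$ a normal quantile, has asymptotically its nominal coverage if $M=o(n^{4/9})$. When $B(x)\ne0$, this condition is also necessary.*

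**Remark 2.3: Scope.** As in Banerjee, Durot and Sen (2019), the gain from averaging is for a fixed smooth target. We claim no uniformity over all log-concave densities, and no result on integrated risk.

## 3. The Gaussian Density

For the $N(0,1)$ density the conditions hold at every $x$, and

$$B(x)=\frac{\nu}{75}(5-x^2)f(x)^{1/5},\qquad V(x)=\nu f(x)^{6/5}.$$

An estimator with a symmetric nonnegative kernel of finite variance has leading bias proportional to $(x^2-1)f(x)$, so it underestimates the peak. For large $n$, the log-concave estimator overestimates the peak, and indeed overestimates at each fixed $|x|<\sqrt5$. The order $n^{-4/5}$ in Theorem 2.1 and the threshold $n^{4/9}$ in Theorem 2.3 are exact at every $x\neq\pm\sqrt5$.

## Appendix: Proofs of Theorems 2.1–2.3

By affine equivariance, we take the point of interest to be $0$ and assume $f(0)=1$. Put $h=n^{-1/5}$ and $\Lambda=\log n$, and let $n$ be large.

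An event is *typical* if its complement has probability $O(n^{-a})$ for every $a$. We write $\tilde O(\delta)$ for a quantity bounded by $\delta\Lambda^C$, with $C$ nonrandom, uniformly in the free variables. For random quantities the bound is asserted on a typical event. Where necessary, first derivatives are right derivatives and second derivatives are distributions.

### A.1 Two Deterministic Lemmas

A *knot* of a concave function $\psi$ is a point in the support of $\psi''$. We call $(\psi,D)$ a *pair* on an interval if $\psi$ is concave and $D$ is nonnegative, locally absolutely continuous, and zero at the knots of $\psi$. Adding an affine function to $\psi$ preserves this property.

The first lemma adapts the tent function argument of Groeneboom, Jongbloed and Wellner (2001b).

**Lemma A.1.** *Given $0<c_1\le c_2$, there are positive $\varepsilon_0,C_1,C_2$ with the following property. Let $(\psi,D)$ be a pair on an open interval $I$, with*

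$$\psi=\bar\psi+u,\quad c_1\le-\bar\psi''\le c_2,\quad D''=dZ-wu,\quad |w-1|\le\varepsilon_0,$$

*where $Z$ is càdlàg. Let $I_0\subset I$ be an interval with a knot on each side of it. Suppose that, for some $\Omega\ge1$, the oscillation of $Z$ is at most $\Omega(1+\ell)$ on every subinterval of $I$ of length $\ell$ meeting $I_0$.*

*Then every subinterval of $I_0$ of length $g=C_1\Omega^{1/2}$ contains a knot. At points of $I_0$ at least $9g$ from its ends,*

$$|u|+|u'|+D+|D'|\le C_2\Omega^2.$$

*Proof.* At a knot, $D'(t-)\le0\le D'(t+)$, so both derivatives are bounded by the jump of $Z$.

Let $[a,b]$ be an interval between consecutive knots that meets $I_0$ and has length $\ell\ge1$. Let $\Gamma$ be the symmetric tent of height one on $[a,b]$, and let $q$ be its $L^2(w)$ projection on the affine functions. Then $|q-\frac12|\le C\varepsilon_0$. Integration by parts gives

$$\int_{(a,b)}(\Gamma-q)\,dD'=-\frac4\ell D\Big(\frac{a+b}2\Big)+O(\Omega\ell),\qquad \int_{(a,b)}(\Gamma-q)\,dZ=O(\Omega\ell).$$

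Hence $\int(\Gamma-q)wu\ge-C\Omega\ell$.

On $(a,b)$ we have $c_1\le u''\le c_2$. Subtracting from $u$ its tangent at the midpoint leaves the last integral unchanged and makes $u=O(\ell^2)$. The integral of a convex function against $\Gamma-\frac12$ is nonpositive, and that of $t^2/2$ is $-\ell^3/96$. Thus

$$\int(\Gamma-q)wu\le(-c_1/96+C\varepsilon_0)\ell^3.$$

For small $\varepsilon_0$ this proves the first assertion.

A subinterval of $I_0$ of length $3g$ contains two knots at least $g$ apart. Between them $\int wu=O(\Omega g)$, so $u=O(\Omega)$ at some point. Given $t$, choose such a point in each of $t\pm[g,4g]$ and $t\pm[5g,8g]$. Concavity of $s\mapsto u(s)-c_2(s-t)^2/2$ gives $|u(t)|+g|u'(t)|=O(\Omega)$. Integrating from a nearby knot gives $D'=O(\Omega g)$ and $D=O(\Omega g^2)$. ∎

The second lemma shows that errors propagate only a short distance. It is related to the Marshall inequality of Dümbgen, Rufibach and Wellner (2007) and to the Lipschitz property of convex splines in Wang and Shen (2013).

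**Lemma A.2.** *Let $(\psi_1,D_1)$ and $(\psi_2,D_2)$ be pairs on an open interval containing $I=[t_0-2jg,t_0+2jg]$, where $j$ is a positive integer. Suppose that every subinterval of length $g$ contains a knot of each. Put $v=\psi_1-\psi_2$ and $\Delta=D_1-D_2$, and let $r$ be a function with $|r|\le\delta$.*

*(a) If $\Delta'=r-S$ with $S$ a primitive of $v$, then $|S(t_0)|\le3\delta+2^{-j}\sup_I|S|$.*

*(b) If $\Delta''=r-wv$ with $|w-1|\le1/18$, then $|v(t_0)|\le12\delta+(2/3)^j\sup_I|v|$.*

*Proof.* The function $v$ is convex on intervals where $\Delta>0$ and concave on intervals where $\Delta<0$. Also $\Delta\le0$ at knots of $\psi_1$ and $\Delta\ge0$ at knots of $\psi_2$. So $\Delta$ has a zero in every interval of length $g$. We use only these properties of the pairs.

(a) By iteration and a change of sign, it suffices to show that $S(t)>3\delta$ implies $S(s)\le3\delta-2S(t)$ for some $s$ within $2g$ of $t$.

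The reflection $(S,v,\Delta)(t)\mapsto(S,-v,-\Delta)(-t)$ preserves the hypotheses, so assume $\Delta(t)\ge0$. If $\Delta(t)$ and $v(t)$ are both positive, move $t$ to the right until one vanishes. This increases $S(t)$ and moves $t$ by at most $g$. Reflecting again if necessary, we have $\Delta(t)\ge0\ge v(t)$.

Since $\Delta'<0$ near $t$, there is $s=t-\ell$ with $0<\ell\le g$, $\Delta(s)=0$ and $\Delta>0$ on $(s,t)$. The mean of $S$ over $(s,t)$ is therefore at most $\delta$. The function $p(y)=v(t-y)$ is convex on $[0,\ell]$ with $p(0)\le0$, so $p(y)/y$ is nondecreasing. As $\int_0^\ell(\frac23-y/\ell)y\,dy=0$, we get $\int_0^\ell(\frac23-y/\ell)p\,dy\le0$. Thus

$$S(t)-\delta\le\int_0^\ell(1-y/\ell)p\,dy\le\frac13\int_0^\ell p\,dy=\frac{S(t)-S(s)}3,$$

as required.

(b) It suffices to show that $v(t)>12\delta$ implies $|v(s)|\ge\frac32v(t)$ for some $s$ within $2g$ of $t$. If $\Delta(t)>0$, convexity lets us move $t$ to an adjacent zero of $\Delta$ without decreasing $v(t)$. So assume $\Delta(t)\le0$ and, reversing time if necessary, $\Delta'(t)\le0$.

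Since $\Delta''<0$ near $t$, there is $s\in(t,t+g]$ with $\Delta(s)=0$ and $\Delta<0$ on $(t,s)$. Taylor's formula gives $\int_t^s(s-y)(r-wv)\,dy\ge0$. On this interval $v$ lies above its chord, so

$$2v(t)+v(s)\le3\delta+\tfrac16\max\{v(t),|v(s)|\}.$$

This is impossible if $|v(s)|<\frac32v(t)$. ∎

### A.2 Preliminary Bounds

**The Gaussian problem.** For $k>0$, let $(u_k,D_k)$ solve the following problem on $\mathbb R$:

$$(u_k-kt^2/2,\ D_k)\ \text{is a pair},\qquad D_k''=dW-u_k. \tag{A.1}$$

For $k=24$ and the path $-W$, the solution is $(12t^2-H'',H-Y)$. Brownian scaling gives existence and almost sure uniqueness for all $k$. It also gives

$$Eu_k(0)^2=\nu k^{2/5},\qquad ED_k(0)=\kappa k^{-3/5},\qquad\text{where }\kappa=ED_1(0).$$

By uniqueness, the solutions are jointly stationary, and replacing $W(t)$ by $-W(-t)$ reverses them in time.

The knots are unbounded in both directions, since otherwise $D_k\to-\infty$. On a typical event, Lemma A.1 therefore applies with $I=\mathbb R$, $I_0=[-n,n]$ and $\Omega=\Lambda$. Since (A.1) does not involve $n$, the suprema of $|u_k|,|u_k'|,D_k,|D_k'|$ on bounded intervals have all moments.

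**Lemma A.3.** $\kappa=\nu/3>0$.

*Proof.* Put $\Delta=D_k-D_1$, and let $\mu$ be the nonnegative measure $1-u_1''$. The process $\Delta'u_1-\Delta u_1'$ is stationary and integrable. Its differential is

$$(u_1-u_k)u_1\,dt-\Delta\,dt+D_k\,d\mu.$$

Taking expectations gives $E[(u_k-u_1)u_1+\Delta](0)\ge0$. As $u_k^2-u_1^2\ge2(u_k-u_1)u_1$, the function $\nu k^{2/5}+2\kappa k^{-3/5}$ is minimized at $k=1$. Hence $\nu=3\kappa$. If both were zero, (A.1) would force $W\equiv0$. ∎

**The estimator.** Choose $\rho>0$ so that the assumptions hold on $J=[-4\rho,4\rho]$ and $|f-1|\le\varepsilon_0/2$ there.

Dümbgen, Samworth and Schuhmacher (2011, Theorem 2.15) showed that if distributions converge to $F$ in Wasserstein-1 distance, their log-concave maximum likelihood approximations converge to $f$ locally uniformly in the interior of its support. Consequently there is $\delta_0>0$ such that any sample with $\int|F_n-F|\le\delta_0$ has $|\hat f-1|\le\varepsilon_0$ on $J$. By strict concavity of $\varphi$, we may also require it to have knots in both $(-4\rho,-3\rho)$ and $(3\rho,4\rho)$.

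The event $\int|F_n-F|\le\delta_0/2$ is typical. Indeed, $F$ has exponential tails, so Minkowski's inequality bounds each $L^r$ norm of this integral by $O(n^{-1/2})$.

By Komlós, Major and Tusnády (1975), there is a Brownian motion $\mathbb W$ such that, on a typical event and uniformly on the line,

$$F_n-F=n^{-1/2}\{\mathbb W(F)-F\,\mathbb W(1)\}+O(\Lambda^2/n). \tag{A.2}$$

Thus $Z(t)=h^{-3}(F_n-F)(ht)$ typically satisfies

$$|Z(t)-Z(s)|\le C\Lambda|t-s|^{1/2}+Ch^2\Lambda^2\quad\text{for all }s,t. \tag{A.3}$$

Apply Lemma A.1 to $\psi=h^{-2}\hat\varphi(ht)$, $\bar\psi=h^{-2}\varphi(ht)$ and $D=h^{-4}D_n(ht)$, with $w=(\hat f-f)/(\hat\varphi-\varphi)$. On $[-2\rho,2\rho]$, the gaps between knots of $\hat\varphi$ are typically at most $h\Lambda$, and

$$\hat\varphi-\varphi=\tilde O(h^2),\quad \hat\varphi'-\varphi'=\tilde O(h),\quad D_n=\tilde O(h^4),\quad D_n'=\tilde O(h^3). \tag{A.4}$$

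**Atypical events.** We have $0\le D_n(x)\le|x|+n^{-1}\sum|X_i|$. Also $\sup\hat f\le(n+1)^2/R$, where $R$ is the sample range. To see this, take $R=1$ and put $a=\max\hat\varphi\geq0$. Comparison of likelihoods with the uniform density gives $\min\hat\varphi\ge-(n-1)a$. By concavity,

$$1\ge\int_0^1e^{a-nas}ds\ge\frac{e^a}{1+na},$$

and $a\le e^{a/2}$ gives the bound.

For integers $n\ge r+2$ we have $P(R\le t)\le(2t\sup f)^{r+1}$, so $ER^{-r}$ is bounded in $n$. By the Cauchy–Schwarz inequality, atypical events contribute less than any power of $n^{-1}$ to the expectations below.

### A.3 The Mean of $D_n$

Put $Q=f^{1/5}|\varphi''|^{-3/5}$.

**Lemma A.4.** *Uniformly for $|x|\le\rho$,*

$$ED_n(x)=\kappa h^4Q(x)+\tilde O(h^6). \tag{A.5}$$

*For each such $x$ there is also a coupling under which*

$$\hat f(x)-f(x)=h^2f(x)^{3/5}|\varphi''(x)|^{1/5}\{u_1(0)+\tilde O(h^{1/4})\}. \tag{A.6}$$

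*Proof.* We remove the linear variation of the noise level by a projective change of variable. Let $k=-\varphi''(x)$ and $b=\{nf(x)k^2\}^{-1/5}$. For $|t|\le T=\Lambda^4$, put

$$a(t)=1+b\varphi'(x)t/4,\qquad y(t)=x+bt/a(t),$$

$$\psi(t)=\frac{a(t)\{\hat\varphi(y)-\varphi(x)-\varphi'(x)(y-x)\}}{kb^2},\qquad D(t)=\frac{a(t)D_n(y)}{f(x)kb^4}.$$

Note that $f(x)kb^4=h^4Q(x)$. We have $y'=b/a^2$, and $(a\cdot q\circ y)''=b^2a^{-3}q''\circ y$ for any $q$. So $(\psi,D)$ is a pair.

Define $\bar\psi$ like $\psi$, with $\varphi$ in place of $\hat\varphi$. Then $\bar\psi=-t^2/2+\epsilon t^3+\tilde O(h^2)$ for a nonrandom $\epsilon=O(h)$. The choice of $a$ ensures that

$$\sigma(t)^2=\frac{f(y)}{f(x)a^4}\quad\text{satisfies}\quad\sigma=1+\tilde O(h^2),\quad\sigma'=\tilde O(h^2).$$

Now $D''=\{f(x)kb^3a\}^{-1}d(F_n-\hat F)(y(t))$. By (A.4), the contribution of $F-\hat F$ is

$$-\sigma^2(\psi-\bar\psi)\{1+\tilde O(h^2)\}.$$

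By (A.2), the contribution of $F_n-F$ is $\sigma\,dW-\sigma^2l$, plus a term whose primitive is $\tilde O(h^2)$. Here $W$ is a standard Brownian motion, which we extend to the line, and

$$l(t)=\{f(x)b\}^{1/2}\,\mathbb W(1)\,a(t)$$

is affine and $\tilde O(h^{1/2})$. Integration by parts gives $\int_0^t\sigma\,dW=W(t)+\tilde O(h^2)$. Hence

$$D'(t)=\text{const}+W(t)+\frac{\epsilon t^4}4-\frac{t^3}6-\int_0^t(\psi+l)+\tilde O(h^2). \tag{A.7}$$

Let $(u^*,D^*)$ solve (A.1) for $k=1$ and the path $W(t)+\epsilon\min(t^4,T^4)/4$. The law of this path has density $\exp(\epsilon\xi-\frac12\epsilon^2E\xi^2)$ with respect to Wiener measure, where $\xi=\int_{-T}^Tt^3dW$. This density is bounded in $L^2$. So the solution exists and obeys the same typical bounds as $(u_1,D_1)$.

Apply Lemma A.2(a) to $(\psi+l,D)$ and $(u^*-t^2/2,D^*)$, with $g=O(\Lambda)$ and $j$ of order $\Lambda^3$. By (A.7), $r=\tilde O(h^2)$, and $S=r-\Delta'=\tilde O(1)$. Thus $\Delta'=\tilde O(h^2)$ on $|t|\le T/2$. Since $\Delta$ has a zero within $g$ of the origin,

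$$D(0)=D^*(0)+\tilde O(h^2).$$

Time reversal fixes $D_1(0)$ and changes the sign of $\xi$. Therefore

$$ED^*(0)=E[D_1(0)\cosh(\epsilon\xi)]\,e^{-\epsilon^2E\xi^2/2}=\kappa+\tilde O(h^2).$$

This proves (A.5).

Next compare $(\psi,D)$ with $(u_1-t^2/2,D_1)$. Now $r=\tilde O(h^{1/2})$, so $S=\tilde O(h^{1/2})$ on $[-1,1]$. Its derivative $v$ has Lipschitz constant $\tilde O(1)$. Hence $v(0)=\tilde O(h^{1/4})$, which gives (A.6). ∎

### A.4 Removing a Tilt

Formula (A.5) determines smooth averages of the bias over intervals slightly longer than $h$. To reach a single point we must compare nearby points. After rescaling, a change of point mainly tilts the density. We show that such a tilt can be exchanged for a much smaller, data-dependent perturbation.

Let $\alpha\in(0,1]$ be the Hölder exponent of $\varphi^{(4)}$. Fix $A>0$, and from now on put

$$L=\Lambda^A,\qquad T=L\Lambda^8,\qquad \eta=h^{\min(\alpha,1/15)},\qquad p(t)=f(ht).$$

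Let $\chi$ be a smooth cutoff, equal to one on $[-T,T]$ and supported in $(-2T,2T)$, whose first three derivatives are bounded uniformly in $n$.

Consider $C^3$ functions $G$ supported in $[-2T,2T]$ with $\sup|G'|=O(LT)$. Put

$$F_G(y)=F(y)+h^3G(y/h).$$

Let $\hat f_G$ and $D_{n,G}$ be computed from the sample $F_G^{-1}(F(X_i))$. Its empirical distribution function differs from $F$ by

$$(F_n-F)\circ F^{-1}\circ F_G+(F_G-F).$$

The observations move by $o(1)$, and $F^{-1}\circ F_G$ has Lipschitz constant at most 2. So Lemma A.1 applies with $\Omega=O(LT)$, on one typical event and for all these $G$ simultaneously. It gives (A.4) for the new sample, with rescaled knot gaps $O(T\Lambda^{-4})$. Over distances of order $T$, the geometric terms in Lemma A.2 are therefore smaller than every power of $n^{-1}$.

Let $\Phi(G)$ be $h^{-2}\{\hat f_G(0)-1\}$ truncated at $\pm T^5$. On the typical event the truncation has no effect. For the original sample, write $u_0(t)=h^{-2}(\hat\varphi-\varphi)(ht)$ and $D_0(t)=h^{-4}D_n(ht)$. Define

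$$\Psi_\beta(t)=\beta\Big\{\int_0^ts\,du_0(s)+D_0'(t)\Big\}-\frac{\beta\varphi''(0)t^3}6-\frac{\beta^2t^2}2 .$$

**Lemma A.5.** *Let $\beta=O(L)$, and let $\zeta_1,\zeta_2$ be supported in $[-2T,2T]$ with $C^3$ norms at most $\eta$. They may depend on the data. If*

$$\zeta_2'=\zeta_1'+\beta t(1-p)+h^2\Psi_\beta+\tilde O(h^2\eta)\quad\text{on }[-T,T], \tag{A.8}$$

*then $\Phi(\beta\chi t^2/2+\zeta_1)=\Phi(\zeta_2)+\tilde O(h^2\eta)$.*

*Proof.* Take any $G=\beta\chi t^2/2+\zeta$ of this form, and work on $|t|\le T/2$. Put

$$p_G=p+h^2G',\qquad q=G'/p,\qquad\theta(t)=h^{-1}F_G^{-1}(F(ht)).$$

Then $q=\beta t+\tilde O(\eta)$ in $C^2[-T,T]$. The definition of $\theta$ gives

$$\int_t^{\theta(t)}p=-h^2G(\theta(t)),\qquad \log\theta'=\log p-(\log p)\circ\theta-\log(1+h^2q\circ\theta).$$

The derivatives of $\log p$ are $O(h)$. From these identities, differentiating the second twice, we obtain

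$$\theta=t-h^2\beta t^2/2+\tilde O(h^2\eta),\qquad \log\theta'=-h^2\beta t+\tilde O(h^2\eta), \tag{A.9}$$

where the latter holds in $C^2$.

We pull the estimator back to the original sample. With $\hat p_G(t)=\hat f_G(ht)$, set

$$u_G=h^{-2}\log(\hat p_G/p_G)\circ\theta,\qquad \psi_G'=h^{-2}(\log\hat p_G)'\circ\theta,\qquad D_G=\frac{D_{n,G}(h\theta)}{h^4\theta'}.$$

Since $\theta$ is increasing, $(\psi_G,D_G)$ is a pair. The functions $u_G,u_G',D_G,D_G'$ are $\tilde O(1)$. Using $(p_G\circ\theta)\theta'=p$ and then (A.9),

$$\begin{aligned}D_G''&=dZ-h^{-2}p\,(e^{h^2u_G}-1)-\{D_G(\log\theta')'\}'\\&=dZ-h^{-2}p\,(e^{h^2u_G}-1)+h^2\beta D_G'+\tilde O(h^2\eta).\end{aligned} \tag{A.10}$$

Also

$$\psi_G'=\frac{u_G'}{\theta'}+h^{-2}(\log p)'\circ\theta+\frac{q'}{1+h^2q}\circ\theta .$$

Up to $\tilde O(h^2\eta)$, these three terms are respectively

$$u_G'+h^2\beta tu_G',\qquad h^{-2}(\log p)'-h^2\beta\varphi''(0)t^2/2,\qquad q'-h^2\beta^2t.$$

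For the last we used $q''=\tilde O(\eta)$. With a suitable constant of integration,

$$\psi_G=u_G+h^{-2}\log p+q+h^2\Big\{\beta\int_0^ts\,du_G-\frac{\beta\varphi''(0)t^3}6-\frac{\beta^2t^2}2\Big\}+\tilde O(h^2\eta). \tag{A.11}$$

First compare $(\psi_G-\beta t,D_G)$ with the pair $(\psi_0,D_0)$ for $G=0$. In the notation of Lemma A.2,

$$v=u_G-u_0+\tilde O(\eta),\qquad\Delta''=-wv+\tilde O(\eta),\qquad w=1+\tilde O(h).$$

Part (b) gives $v=\tilde O(\eta)$ on $|t|\le T/3$. By Rolle's theorem, $\Delta'$ has a zero in each interval of length $3g$. So on $|t|\le T/4$, both $u_G-u_0$ and $D_G'-D_0'$ are $\tilde O(\eta)$. Integration by parts gives the same bound for $\int_0^ts\,d(u_G-u_0)$.

Substitute these bounds into (A.10) and (A.11), and put $\tilde u_G=u_G-h^2\beta D_0'$. On $|t|\le T/4$,

$$\begin{aligned}\psi_G&=\tilde u_G+h^{-2}\log p+G'/p+h^2\Psi_\beta+\tilde O(h^2\eta),\\ D_G''&=dZ-h^{-2}p\,(e^{h^2\tilde u_G}-1)+\tilde O(h^2\eta).\end{aligned}$$

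Use these formulas for $G_1=\beta\chi t^2/2+\zeta_1$ and, with zero in place of $\beta$, for $G_2=\zeta_2$. By (A.8), the pairs $(\psi_{G_1}-\beta t,D_{G_1})$ and $(\psi_{G_2},D_{G_2})$ satisfy

$$v=\tilde u_{G_1}-u_{G_2}+\tilde O(h^2\eta),\qquad\Delta''=-wv+\tilde O(h^2\eta),$$

again with $w=1+\tilde O(h)$. A second application of Lemma A.2(b) gives

$$u_{G_2}(0)=u_{G_1}(0)-h^2\beta D_0'(0)+\tilde O(h^2\eta).$$

On the other hand, (A.8) gives

$$G_2'(0)=G_1'(0)+h^2\beta D_0'(0)+\tilde O(h^2\eta).$$

Finally, $\theta^{-1}(0)=\tilde O(h^2\eta)$ and $|G'(0)|\le\eta$, so

$$h^{-2}\log\hat f_G(0)=u_G(0)+G'(0)+\tilde O(h^2\eta).$$

The two correction terms cancel, and the lemma follows. ∎

### A.5 The Bias Is Locally a Polynomial

**Lemma A.6.** *There are polynomials $P_n$, of degree bounded in $n$, such that*

$$E\hat f(h\tau)-f(h\tau)=P_n(\tau)+\tilde O(h^4\eta)\qquad(|\tau|\le L).$$

*Proof.* Call a function of $\tau\in[-L,L]$ *nearly polynomial* if it is within $\tilde O(h^2\eta)$ of a polynomial of bounded degree. The polynomial can be taken to be the interpolant at a fixed number of equally spaced nodes. Hence the property passes to expectations.

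*Step 1: Moving the point to the origin.* The variables $f(h\tau)(X_i-h\tau)$ have density

$$f_\tau(y)=f\big(h\tau+y/f(h\tau)\big)/f(h\tau).$$

Their log-concave estimator at $0$ is $\hat f(h\tau)/f(h\tau)$. The function $(x,y)\mapsto f(x+y/f(x))/f(x)-f(y)$ is $C^{4,\alpha}$ near the origin and vanishes on both axes. So for $|t|\le2T$,

$$h^{-2}(f_\tau-f)(ht)=\beta_0\tau t+hP(\tau,t)+\tilde O(h^{2+\alpha}), \tag{A.12}$$

where $\beta_0$ is constant and $P$ is a polynomial of degree at most four with bounded coefficients. Put

$$G_\tau(t)=\chi(t)\int_0^t\{\beta_0\tau s+hP(\tau,s)\}\,ds,$$

and define $G_\tau^*$ in the same way from the left side of (A.12).

The density of $F_{G_\tau^*}$ equals $f_\tau$ on $[-Th,Th]$. Samples from the two can therefore be coupled to coincide there. By Lemma A.2(b) with $r=0$, their estimators at $0$ typically differ by less than any power of $n^{-1}$.

The chi-square divergence between $F_{G_\tau^*}$ and $F_{G_\tau}$ is $\tilde O(h^{4+2\alpha}/n)$. Their $n$-samples are thus within total variation distance $\tilde O(h^{2+\alpha})$. Since $|\Phi|\le T^5$,

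$$E\hat f(h\tau)-f(h\tau)=h^2f(h\tau)\,E\Phi(G_\tau)+\tilde O(h^4\eta).$$

The factor $f(h\tau)$ is quadratic up to $\tilde O(h^3)$. It remains to show that $E\Phi(G_\tau)$ is nearly polynomial.

*Step 2: Adding a random perturbation.* Let $N=\lceil\eta^{-2}\rceil$, let $\mathcal T_i$ be the Chebyshev polynomials, and put

$$e_i(t)=\chi(t)\int_0^t\mathcal T_i\Big(\frac s{2T}\Big)ds,\qquad \zeta=\eta^{12}\sum_{i=0}^N\xi_ie_i .$$

Here the $\xi_i$ are independent of each other and of the data, with a fixed smooth density $\varrho$ supported in $[-1,1]$. Markov's inequality for polynomials gives $\|e_i\|_{C^3}=\tilde O(N^4)$, so $\|\zeta\|_{C^3}=\tilde O(\eta^2)$.

By (A.3) and (A.4), the function $\int_0^ts\,du_0+D_0'(t)$ has increments $\tilde O(|t-t'|^{1/2}+h^2)$ on $[-2T,2T]$. Interpolate it linearly on a grid of mesh $T/N$ and apply Jackson's theorem. This gives a polynomial of degree $N$ within $\tilde O(\eta)$ of it. Let $\Psi_\beta^N$ be $\Psi_\beta$ with this polynomial substituted. Let $p_2$ be the quadratic Taylor polynomial of $p$ at $0$, and set

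$$\omega_\tau(t)=\chi(t)\int_0^t\big\{hP(\tau,s)+\beta_0\tau s(1-p_2(s))+h^2\Psi^N_{\beta_0\tau}(s)\big\}\,ds=\sum_{i=0}^Na_i(\tau)e_i(t).$$

The $a_i$ are polynomials in $\tau$ of degree at most four. They depend on the data but not on $\xi$. The integrand is $\tilde O(h)$, and Chebyshev coefficients are at most twice the supremum norm. Since $h\le\eta^{15}$,

$$\eta^{-12}\sum_i|a_i(\tau)|=\tilde O(h\eta^{-14})=\tilde O(\eta),\qquad\|\omega_\tau\|_{C^3}=o(\eta).$$

For each fixed integer $j\ge1$, Lemma A.5 now gives

$$\Phi(G_\tau+j\zeta)=\Phi(\omega_\tau+j\zeta)+\tilde O(h^2\eta).$$

With the data fixed, the average of $\Phi(\omega_\tau+j\zeta)$ over $\xi$ is

$$\int\Phi\Big(j\eta^{12}\sum_iz_ie_i\Big)\prod_i\varrho\Big(z_i-\frac{a_i(\tau)}{j\eta^{12}}\Big)\,dz .$$

Expand the product density in the shift through order $r-1$, where $r$ is a fixed integer with $\eta^r\le h^3$. Each of its partial derivatives of order $r$ has $L^1$ norm bounded independently of $N$. The remainder therefore contributes $\tilde O(\eta^r)$, and the other terms form a polynomial in $\tau$ of degree less than $4r$. Thus $E\Phi(G_\tau+j\zeta)$ is nearly polynomial for $j=1,\dots,r$.

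*Step 3: Removing the perturbation.* Fix $\xi$. Let $X_i^\tau=F_{G_\tau}^{-1}(F(X_i))$ and $U_i=h^2\zeta'(X_i^\tau/h)/F_{G_\tau}'(X_i^\tau)$. A change of measure gives, for $0\le s\le r$,

$$E\Phi(G_\tau+s\zeta)=E\Big[\Phi(G_\tau)\prod_{i=1}^n(1+sU_i)\Big].$$

The $U_i$ are independent and centred, with $nEU_i^2\le2\int\zeta'^2=\tilde O(\eta^2)$. Products of distinct sets of the $U_i$ are orthogonal, so the coefficient of $s^l$ is bounded by $T^5(nEU_1^2)^{l/2}$.

An $r$th difference in $s$ annihilates the terms with $l<r$. Summing the remaining terms and averaging over $\xi$ gives

$$\sum_{j=0}^r(-1)^j\binom rjE\Phi(G_\tau+j\zeta)=\tilde O(\eta^r).$$

The terms with $j\ge1$ are nearly polynomial by Step 2. Hence so is the term with $j=0$. ∎

### A.6 Completion of the Proofs

*Proof of Theorem 2.1.* The remainder in (A.5) is at most $h^6\Lambda^{C_0}$ for some $C_0>0$. Take $A=C_0$, so that $\Lambda^{C_0}/L^2\to0$.

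Let $K$ be a smooth kernel supported in $[-1,1]$, with integral one, whose moments of positive order vanish up to the degree bound in Lemma A.6. Write $b_n=E\hat f-f$, so that $b_n=-(ED_n)''$. Lemma A.6 and then (A.5) give

$$\begin{aligned}b_n(0)&=\int K(s)\,b_n(hLs)\,ds+o(h^4)\\&=-(hL)^{-2}\int K''(s)\,ED_n(hLs)\,ds+o(h^4)\\&=-\kappa h^4\int K(s)\,Q''(hLs)\,ds+O(h^4\Lambda^{C_0}/L^2)+o(h^4).\end{aligned}$$

The function $Q''$ is continuous, and $\kappa=\nu/3$ by Lemma A.3. So $b_n(0)=B(0)h^4+o(h^4)$. ∎

*Proof of Theorem 2.2.* Convergence of moments follows from (A.6) and the bounds for atypical events. The second moment tends to $V(x)$, and the squared bias is negligible by Theorem 2.1. ∎

*Proof of Theorem 2.3.* Here $h=m^{-1/5}$. Apply Theorems 2.1 and 2.2 to the independent blocks, noting that $m^{-4/5}/M=(nh)^{-1}$. The standardized block estimates have bounded fourth moments for large $m$. Hence Lyapunov's central limit theorem applies, and $m^{4/5}s^2\to V(x)$ in probability.

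The normalized bias is

$$(nh)^{1/2}\{E\tilde f(x)-f(x)\}=(M/n^{4/9})^{9/10}\{B(x)+o(1)\}.$$

This gives the limit law, the mean squared error, and the coverage when $M=o(n^{4/9})$. Otherwise, if $B(x)\ne0$, the normalized bias has a nonzero or infinite limit along a subsequence. The limiting coverage along that subsequence is below the nominal level. ∎

## References

Balabdaoui, F., Rufibach, K. and Wellner, J.A. (2009) Limit distribution theory for maximum likelihood estimation of a log-concave density, *The Annals of Statistics*, 37, 1299-1331.

Banerjee, M., Durot, C. and Sen, B. (2019) Divide and conquer in nonstandard problems and the super-efficiency phenomenon, *The Annals of Statistics*, 47, 720-757.

Cheng, M-Y., Choi, E., Fan, J. and Hall, P. (2000) Skewing methods for two-parameter locally parametric density estimation, *Bernoulli*, 6, 169-182.

Choi, E. and Hall, P. (1998) On bias reduction in local linear smoothing, *Biometrika*, 85, 333-345.

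Dai, R., Song, H., Barber, R.F. and Raskutti, G. (2020) The bias of isotonic regression, *Electronic Journal of Statistics*, 14, 801-834.

Dümbgen, L. and Rufibach, K. (2009) Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency, *Bernoulli*, 15, 40-68.

Dümbgen, L., Rufibach, K. and Wellner, J.A. (2007) Marshall's lemma for convex density estimation, *IMS Lecture Notes-Monograph Series*, 55, 101-107.

Dümbgen, L., Samworth, R. and Schuhmacher, D. (2011) Approximation by log-concave distributions, with applications to regression, *The Annals of Statistics*, 39, 702-730.

Groeneboom, P., Jongbloed, G. and Wellner, J.A. (2001a) A canonical process for estimation of convex functions: the "invelope" of integrated Brownian motion $+t^4$, *The Annals of Statistics*, 29, 1620-1652.

Groeneboom, P., Jongbloed, G. and Wellner, J.A. (2001b) Estimation of a convex function: characterizations and asymptotic theory, *The Annals of Statistics*, 29, 1653-1698.

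Hall, P. and Minnotte, M.C. (2002) High order data sharpening for density estimation, *Journal of the Royal Statistical Society*, Ser. B, 64, 141-157.

Kim, C., Park, B-U. and Kim, W. On bias reduction in kernel density estimation, Manuscript.

Komlós, J., Major, P. and Tusnády, G. (1975) An approximation of partial sums of independent RV's, and the sample DF. I, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 32, 111-131.

Samworth, R.J. (2018) Recent progress in log-concave density estimation, *Statistical Science*, 33, 493-509.

Walther, G. (2002) Detecting the presence of mixing with multiscale maximum likelihood, *Journal of the American Statistical Association*, 97, 508-513.

Wang, X. and Shen, J. (2013) Uniform convergence and rate adaptive estimation of convex functions via constrained optimization, *SIAM Journal on Control and Optimization*, 51, 2753-2787.
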